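# The Amplitude Cost of Vibrational Control in Complex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control stabilizes a network without measuring its state, by making some edge weights oscillate rapidly. Existing network designs pair a period $\varepsilon$ with an amplitude of order $1/\varepsilon$, and it has been asked what higher orders can add. This paper determines the order needed in the worst case as $\varepsilon\to0$. Consider a strongly connected linear network of scalar nodes and any nonempty set of vibrated edges. Let $\rho$ be the least ratio, over cycles, of length to number of vibrated edges. For almost all weights, zero-mean vibrations of amplitude $O\big((\varepsilon^{-1}\log\varepsilon^{-1})^{\rho}\big)$ reproduce, over each period, any prescribed linear dynamics with the same trace. In particular, any one edge stabilizes almost every such network with negative trace. The bound is sharp, including the logarithm. If the graph is large enough in terms of $\rho$ and the number of vibrated edges, then an open set of weights with negative trace requires this amplitude for stabilization, whatever the periodic waveform. For one edge, $\rho+3$ nodes are enough.

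## I. Introduction

The state of a large network is often hard to measure, which makes open-loop stabilization attractive. Qin, Pasqualetti, Bassett, and van Gerven [1] proposed to achieve it by vibrating existing edges. Their inputs have the form $\varepsilon^{-1}V(t/\varepsilon)$. On average, these inputs replace the network by a *functioning network*, and graph conditions in [1] identify edges that can be strengthened, weakened, removed, or created.

Those changes stay close to the vibrated edges. In their conclusion, the authors of [1] suggest studying inputs that contain higher powers of $1/\varepsilon$. We ask how much such inputs can achieve from a given set of edges, and how large they must be. For almost all strongly connected networks, they can achieve every change that preserves the trace. The amplitude required is governed by the cycles through the vibrated edges, and in general it is not a pure power of $1/\varepsilon$.

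**Related work.** Meerkov [2] showed that negative trace characterizes vibrational stabilizability of a nonderogatory matrix when every entry may be vibrated. Sufficient conditions under sparsity constraints appear in [1], [3], [4], and higher-order averaging is developed in [5]. Vibrating one edge is a zero-mean instance of Brockett's problem on time-varying output feedback [6]. For that problem, Leonov [7] and Moreau and Aeyels [8] gave sufficient conditions that are also necessary in some low-dimensional cases. Controllability of bilinear systems on matrix groups is treated in [9], [10], and small-time controllability on $SL_2(\mathbb R)$ with one input in [11]. Our subject is the exact growth of the input as its period shrinks. For linear systems with additive inputs, the corresponding cost is a pure power [12]. To our knowledge, the law obtained here is new.

**Contribution.** Write $\theta=\varepsilon^{-1}\log(1/\varepsilon)$. We prove three results for periodic vibrations on strongly connected networks. First, for almost all weights, amplitude $O(\theta^\rho)$ realizes every functioning network with the original trace (Theorem 1). Second, for all weights, amplitude of order $\theta^\rho$ is necessary to modify any edge far enough from the vibrated ones (Theorem 2). Third, on every sufficiently large graph, an open set of weights needs this amplitude merely to be stabilized (Theorem 3). An explicit example shows that the scaling of [1] can fall short by exactly one logarithm.

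**Notation.** Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected digraph with $n\ge2$ nodes and no self-loops. An edge $e=(j,i)$ has tail $j$ and head $i$, and $E_e=E_{ij}=\mathbf e_i\mathbf e_j^\top$. A *weighting* of $\mathcal G$ is a real matrix $A$ with arbitrary diagonal such that, for $i\neq j$, $a_{ij}\ne0$ exactly when $(j,i)\in\mathcal E$. "Almost all" means outside the zero set of a nonzero polynomial. The matrix norm is the maximum absolute row sum. We write $f\asymp g$ if $f/g$ lies between two positive constants for all small $\varepsilon$.

## II. Problem Formulation

### A. Vibrational Control on a Driver Set

Fix a nonempty *driver set* $\mathcal D\subseteq\mathcal E$ with $k$ edges, and consider

$$\dot x=\big(A+W(t)\big)x,\qquad W(t)=\sum_{e\in\mathcal D}w_e(t)E_e. \tag{1}$$

We call $W$ a *vibration of period $\varepsilon$* if each $w_e$ is bounded, measurable, $\varepsilon$-periodic, and of zero mean. Its *amplitude* is $\max_e\sup_t|w_e(t)|$, and its *mean amplitude* is $\max_e\varepsilon^{-1}\int_0^\varepsilon|w_e|\,dt$. Our upper bounds hold for the amplitude. Our lower bounds hold even for the mean amplitude.

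Let $\Phi(t)$ be the transition matrix of (1) from time $0$, and put $\Phi=\Phi(\varepsilon)$. The vibration is *stabilizing* if all eigenvalues of $\Phi$ have modulus less than one. Since $\det\Phi=e^{\varepsilon\operatorname{tr}A}$, this requires $\operatorname{tr}A<0$.

**Definition 1 (Stabilization cost).** The cost $\alpha^*(\varepsilon)$ is the infimum of the amplitudes of stabilizing vibrations of period $\varepsilon$ on $\mathcal D$.

### B. Functioning Networks

**Definition 2 (Functioning network).** A sequence of vibrations with periods $\varepsilon\to0$ has *functioning network* $\bar A$ if $(\Phi-I)/\varepsilon\to\bar A$.

For $W=\varepsilon^{-1}V(t/\varepsilon)$, this is the averaged matrix of [1] when the fundamental matrix of $V$ is periodic and normalized to $I$ at time $0$. Definition 2 also allows the waveform to depend on $\varepsilon$. In every case $\operatorname{tr}\bar A=\operatorname{tr}A$.

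## III. Cycle Ratio and Rescaled Systems

**Definition 3 (Cycle ratio).** The *cycle ratio* of $\mathcal D$ is

$$\rho=\min_{\mathcal C}\frac{|\mathcal C|}{|\mathcal C\cap\mathcal D|},$$

where $\mathcal C$ ranges over the edge sets of directed cycles that meet $\mathcal D$. We also put $\kappa=1+k(\rho-1)$ and $\beta=\|A\|+k$.

For one driver, $\rho=\kappa$ is the length of the shortest cycle through it. If the shortest cycle of $\mathcal G$ has length $g$, the best placement of $k$ drivers gives $\rho=\max\{1,g/k\}$.

Give each driver the cost $1-\rho$ and every other edge the cost $1$. Let $\pi_i$ be the least cost of a path ending at $i$, with the empty path allowed. For $0<\delta\le1$, put $S=\operatorname{diag}(\delta^{\pi_1},\dots,\delta^{\pi_n})$. Scalings of this kind are standard in min-plus perturbation theory [13].

**Lemma 1 (Rescaling).**

(i) The matrices $\delta S^{-1}AS$ and $\delta^{1-\rho}S^{-1}E_eS$, $e\in\mathcal D$, are obtained from $A$ and $E_e$ by multiplying entries by nonnegative powers of $\delta$. Moreover, $|\pi_i-\pi_j|\le\kappa-1$ for all $i,j$.

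(ii) If the mean amplitude is at most $(c\theta)^\rho$ and $\delta=1/(c\theta)\le 1$, then

$$\int_0^\varepsilon\big(\|S^{-1}AS\|+\|S^{-1}W(t)S\|\big)\,dt\le\beta c\log(1/\varepsilon). \tag{2}$$

Thus amplitude $\delta^{-\rho}$ acts on the time scale $\delta$. When a period contains about $\log(1/\varepsilon)$ intervals of length $\delta$, it has room to amplify a weak coupling by a power of $1/\varepsilon$. This is the source of the logarithm in both bounds.

## IV. Vibrational Modification of Edges

### A. Modifying All Edges Simultaneously

**Assumption 1.**

(i) The matrices $A_0=A-\frac{\operatorname{tr}A}{n}I$ and $E_e$, $e\in\mathcal D$, generate the Lie algebra $\mathfrak{sl}_n(\mathbb R)$.

(ii) For some $\ell\ge1$, some product of $\ell$ factors has nonzero trace, where $\ell/\rho$ of the factors are matrices $E_e$, $e\in\mathcal D$, and the others equal $A$.

**Lemma 2 (Genericity).** For every $\mathcal G$ and $\mathcal D$, almost all weightings satisfy Assumption 1. Part (ii) holds if all edge weights are positive. Part (i) holds if $A$ and the $E_e$ have no common invariant subspace other than $0$ and $\mathbb R^n$, provided that $n=2$, $n$ is odd, or $\operatorname{tr}A_0^3\ne0$.

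**Theorem 1 (Realization of all functioning networks).** Let Assumption 1 hold, and let $\bar A$ be any real matrix with $\operatorname{tr}\bar A=\operatorname{tr}A$. There is a constant $C$ such that, for every sufficiently small $\varepsilon$, some piecewise constant vibration on $\mathcal D$ with period $\varepsilon$ and amplitude at most $C\theta^\rho$ satisfies

$$\Phi=e^{\varepsilon\bar A}.$$

Hence, for almost all weights, one driver can reweight, remove, and create edges throughout the network at the same time, with no side effects at the sampling times.

### B. Modifying a Distant Edge

**Theorem 2 (Cost of distant modifications).** Let $A$ be any weighting, and let $u$ be a node at directed distance $d>\kappa$ from the set of heads of drivers. Suppose a sequence of vibrations has a functioning network whose $u$th row differs from that of $A$. Then the mean amplitudes $\alpha_\varepsilon$ satisfy

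$$\liminf_{\varepsilon\to0}\frac{\alpha_\varepsilon}{\theta^\rho}\ge\left(\frac{d-\kappa}{\beta}\right)^{\rho}.$$

The order in Theorem 1 is therefore optimal for every target that changes an edge entering such a node.

## V. Vibrational Stabilizability

### A. Sufficient Amplitude

Taking $\bar A=(\operatorname{tr}A/n)I$ in Theorem 1 gives the following.

**Corollary 1 (Stabilization).** Under Assumption 1, a stabilizing vibration on $\mathcal D$ exists if and only if $\operatorname{tr}A<0$. In that case $\alpha^*(\varepsilon)=O(\theta^\rho)$.

### B. Necessary Amplitude

Theorem 2 does not bound the cost of stabilization, because a stabilizing sequence need not modify distant edges or have a functioning network at all. We need a restriction on the spectrum of $\Phi$.

For node sets with $|\mathcal I|=|\mathcal J|$, let $\Delta_{\mathcal{IJ}}(y)$ be the minor of $yI-A$ with rows $\mathcal I$ and columns $\mathcal J$ deleted. Let $\mathcal L(A)$ be the real span of the polynomials

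$$y^a\Delta_{\mathcal{IJ}}(y),\qquad 0\le a\le\kappa|\mathcal I|,$$

where $\mathcal I$ consists of heads and $\mathcal J$ of tails of drivers. Empty sets are allowed. The dimension of this space is bounded in terms of $k$ and $\rho$ alone.

**Lemma 3 (Spectral restriction).** For every weighting $A$ there is $c>0$ with the following property. Along any sequence of vibrations with periods $\varepsilon\to0$ and mean amplitudes at most $(c\theta)^\rho$, there are $f_\varepsilon\in\mathcal L(A)$ such that

$$F_\varepsilon(y):=\varepsilon^{-n}\det\big(e^{\varepsilon y}I-\Phi\big)=f_\varepsilon(y)+o(1),$$

uniformly on compact subsets of $\mathbb C$.

**Theorem 3 (Exact stabilization cost).** Put $n_0=\rho+3$ if $k=1$, and $n_0=2\binom{2k}{k}(\lfloor k\kappa\rfloor+1)$ if $k\ge2$. For every $\mathcal G$ and $\mathcal D$ with $n\ge n_0$, there is a nonempty open set of weightings, all with negative trace, for which

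$$\alpha^*(\varepsilon)\asymp\left(\frac{\log(1/\varepsilon)}{\varepsilon}\right)^{\rho}.$$

The constants may depend on the weighting. The next example shows that the same cost occurs when every node is individually stable.

**Example 1.** Consider the bidirectional path on nodes $1,\dots,15$ with unit edge weights, $a_{11}=-3$, and $a_{ii}=-1$ for $i\ge2$. We claim that

$$\alpha^*(\varepsilon)\asymp\begin{cases}\varepsilon^{-2}\log^2(1/\varepsilon),&\mathcal D=\{(2,1)\},\\[2pt] \varepsilon^{-1}\log(1/\varepsilon),&\mathcal D=\{(2,1),(1,2)\}.\end{cases}$$

Let $p_j$ be the characteristic polynomial of the subnetwork on nodes $j,\dots,15$.

The pair $(A,\mathbf e_1)$ is controllable. An eigenvector vanishing at node 2 would make $-3$ a root of $p_3$, whose roots lie in $(-3,1)$. So $(\mathbf e_2^\top,A)$ is observable, and $A$ and $E_{12}$ have no common nontrivial invariant subspace. Lemma 2 and Corollary 1 give both upper bounds.

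For either driver set, expanding the minors along the first two nodes shows that each member of $\mathcal L(A)$ has the form $Qp_3+Pp_4$, with polynomials $P,Q$ and $\deg Q\le2$. The polynomial $p_4$ has four positive roots $y_j=-1+2\cos(j\pi/13)$, $j=1,\dots,4$. By interlacing, $p_3(y_j)$ alternates in sign. A stabilizing vibration has $F_\varepsilon(y_j)\ge y_j^{15}>0$. If its mean amplitude were at most $(c\theta)^\rho$ for small $\varepsilon$, Lemma 3 would force $Q$ to change sign three times. This is impossible.

**Remark 1.** Theorem 3 needs some size condition. On a directed ring of odd length with one driver, $n=\rho$, and every weighting with negative trace has $\alpha^*(\varepsilon)=O(\varepsilon^{-\rho})$. See Appendix G.

## VI. Conclusion

For almost all strongly connected networks, higher-order vibrations on any driver set remove every restriction on the functioning network except its trace. On sufficiently large graphs, the worst-case order of the stabilization cost among networks satisfying Assumption 1 is exactly $(\varepsilon^{-1}\log\varepsilon^{-1})^\rho$.

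Our construction uses exact knowledge of $A$ and a waveform that depends on $\varepsilon$, and the state may be large between sampling times. The lower bounds concern vibrations with a common short period, so they do not cover incommensurable frequencies. The optimal leading constant remains open.

## Appendix

### A. Proof of Lemma 1

No cycle has negative cost, so $\pi_i\le\pi_j+\operatorname{cost}(j,i)$ for every edge. Conjugation by $S$ multiplies entry $(i,j)$ by $\delta^{\pi_j-\pi_i}$, which gives the claim about powers. A path contains at most $k$ drivers, so $1-\kappa\le\pi_i\le0$. By (i), the integral in (2) is at most $\varepsilon\|A\|/\delta+k\varepsilon\delta^{-\rho}\delta^{\rho-1}=\beta\varepsilon/\delta$. ∎

### B. Proof of Lemma 2

We use McLaughlin's theorem [14]. It states that an irreducible group of real linear maps of $\mathcal X$, generated by groups $\{I+sN:s\in\mathbb R\}$ with $\operatorname{rank}N=1$ and $N^2=0$, is $SL(\mathcal X)$ or the group $Sp(\mathcal X)$ of some symplectic form.

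**Lemma 4.** If a traceless matrix $J$ and a nonempty family of rank-one, square-zero matrices $N_e=b_ec_e^\top$ act irreducibly on $\mathcal X$, then they generate $\mathfrak{sl}(\mathcal X)$ or $\mathfrak{sp}(\mathcal X)$.

*Proof.* Let $G$ be generated by all $I+se^{tJ}N_ee^{-tJ}$, and let $\mathcal U$ be a $G$-invariant subspace. Call $e$ active if $c_e^\top e^{-tJ}\mathcal U\ne0$ for some $t$. For active $e$, we have $e^{tJ}b_e\in\mathcal U$ on an interval of $t$, and hence for all $t$. The span of these vectors is invariant under $J$ and every $N_e$. Thus $\mathcal U=\mathcal X$ if some $e$ is active. Otherwise, the span of the spaces $e^{tJ}\mathcal U$ is $J$-invariant and killed by every $N_e$, so $\mathcal U=0$.

By McLaughlin's theorem, $G$ is $SL(\mathcal X)$ or $Sp(\mathcal X)$. The matrix $J$ normalizes its simple Lie algebra $\mathfrak g$, whose derivations are inner and whose centralizer is $\mathbb RI$. Since $J$ is traceless, $J\in\mathfrak g$. Conversely, $G$ lies in the group generated by the exponentials of multiples of $J$ and the $N_e$. ∎

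Apply Lemma 4 to $A_0$ and the $E_e$. The symplectic case coincides with $\mathfrak{sl}_2$ if $n=2$, and is impossible if $n$ is odd or $\operatorname{tr}A_0^3\ne0$. This proves the criterion for part (i).

For a driver $(j,i)$, almost all weightings make $(A,\mathbf e_i)$ controllable and $(\mathbf e_j^\top,A)$ observable, because the graph is strongly connected and the diagonal is free [15]. A nonzero common invariant subspace of $A$ and $E_{ij}$ then contains a vector with $x_j\ne0$. It therefore contains $\mathbf e_i$ and equals $\mathbb R^n$. For $n\ge3$, the polynomial $\operatorname{tr}A_0^3$ is nonzero. So part (i) holds for almost all weightings.

For part (ii), follow a cycle attaining $\rho$, using $E_e$ for its drivers and $A$ for its other edges. The trace of this product is a sum over closed walks that includes the cycle. None of these walks uses a diagonal entry, since deleting that step would give a ratio below $\rho$. The trace is thus positive for positive edge weights, and is a nonzero polynomial. ∎

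### C. Proof of Theorem 1

Subtracting the same multiple of $I$ from $A$ and $\bar A$, we assume both are traceless. We use the following standard facts.

- **(F1)** A path-connected subgroup of a Lie group is a Lie subgroup [16]. If it is the union of the images of countably many analytic maps on finite-dimensional vector spaces, then one of these maps is a submersion on an open dense set. This follows from Sard's theorem and analyticity.
- **(F2)** If a subsemigroup $\mathcal S$ of a Lie group has interior $\Sigma$, then $\overline{\mathcal S}\Sigma\cup\Sigma\overline{\mathcal S}\subseteq\Sigma$.
- **(F3)** A nonempty open additive semigroup in a finite-dimensional space is the whole space, or some nonzero linear functional is nonnegative on it. Indeed, its positive multiples form an open convex cone, which contains $0$ only if the semigroup does.

We also use a theorem of San Martin and Tonelli [17]. In a connected noncompact simple Lie group with finite center, a subsemigroup with nonempty interior that is transitive on a nontrivial flag manifold is the whole group. We apply it to $SL(\mathcal X)$ and $Sp(\mathcal X)$ acting on projective space.

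#### 1) The limit system

Let $q$ be $n$ times the denominator of $\rho$. Put $\delta=\eta^q$, $t=\delta\tau$, $x=S\xi$, and $w_e=\delta^{-\rho}v_e$. By Lemma 1, the rescaled drift and control matrices are polynomials in $\eta^n$. The constant term of the drift is nilpotent, because the eigenvalues of the drift tend to zero. It is unaffected by our subtraction of a multiple of $I$.

Rescaling preserves the trace of the product in Assumption 1(ii). Hence some product of constant terms has nonzero trace. Choose one that involves a smallest set $\mathcal D'$ of drivers. By nilpotency, $\mathcal D'\ne\emptyset$.

Put the constant terms of the drift and of the drivers in $\mathcal D'$ in block upper triangular form, with irreducible diagonal blocks. The chosen product has nonzero trace on some block $\mathcal X$, so each driver in $\mathcal D'$ is nonzero there. Having rank one, these drivers vanish on the other diagonal blocks. Those blocks are therefore one-dimensional, with zero drift.

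Apply the conjugation that multiplies block $(a,b)$ by $\eta^{b-a}$. For $e\notin\mathcal D'$, replace $v_e$ by $\eta^nv_e$. After ordering $\mathcal X$ first, we obtain

$$\xi'=\Big(\mathsf A(\eta)+\sum_{e\in\mathcal D}v_e(\tau)\mathsf N_e(\eta)\Big)\xi, \tag{3}$$

with polynomial coefficients and

$$\mathsf A(0)=J\oplus0,\qquad\mathsf N_e(0)=N_e\oplus0.$$

Here $N_e$ has rank one and square zero for $e\in\mathcal D'$, and vanishes otherwise. The total change of coordinates and its inverse are bounded by a fixed power of $1/\eta$ for small $\eta$. Also, $|w_e|\le\delta^{-\rho}|v_e|$.

By Lemma 4, $J$ and the $N_e$ generate the Lie algebra $\mathfrak g$ of a group $G$ equal to $SL(\mathcal X)$ or $Sp(\mathcal X)$. We identify $G$ with $G\oplus I$. For a nonzero vector $b$ and covector $c^\top$ of $\mathcal X$ with $c^\top b=0$, there is $h\in G$ with

$$hb=b/2,\qquad c^\top h^{-1}=c^\top/2. \tag{4}$$

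In $SL(\mathcal X)$, take $h$ diagonal in an adapted basis. In $Sp(\mathcal X)$, write $c^\top=\omega(b',\cdot)$. Let $h$ equal $1/2$ on a Lagrangian subspace containing $b$ and $b'$, and $2$ on a complementary Lagrangian subspace.

A *word* is a finite product

$$\prod_a\exp\Big(\tau_a\mathsf A+\sum_ep_{ae}\mathsf N_e\Big).$$

Its *duration* is $\sum_a\tau_a$. It is *positive* if all $\tau_a>0$, *balanced* if $\sum_ap_{ae}=0$ for each $e$, and *admissible* if it is both. An admissible word is the transition matrix of (3) under the zero-mean step controls $v_e=p_{ae}/\tau_a$.

**Lemma 5.** At $\eta=0$, every element of $G$ is an admissible word.

*Proof.* Pair each word with the vector $(\sum_ap_{ae})_e\in\mathbb R^k$. These pairs form a group that projects onto both $G$ and $\mathbb R^k$. Since $G$ is its own commutator subgroup, this group is $G\times\mathbb R^k$. By (F1), the positive words form a semigroup with nonempty interior $\tilde\Sigma$. The closure of this semigroup contains $\tilde u_e(t)=(I+tN_e,t\mathbf e_e)$ for all real $t$.

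Let $\Sigma$ be the projection of $\tilde\Sigma$ to $G$. We show that it is transitive on nonzero vectors of $\mathcal X$. Fix $N_e=bc^\top\ne0$, and put $u(t)=I+tN_e$ and $r=\dim\mathcal X$. For every $x\ne0$, the set $\Sigma x$ is open. We can therefore choose $g_r,\dots,g_1\in\Sigma$ successively so that the vectors $b_a=g_r\cdots g_ab$ form a basis. Given $x\neq 0$, choose $g_0\in\Sigma$ with $c^\top g_{a-1}\cdots g_0x\ne0$ for $a=1,\dots,r$. Then

$$g_ru(t_r)\cdots g_1u(t_1)g_0x=g_r\cdots g_0x+\sum_as_ab_a,$$

where $s_a=t_a\varphi_a(s_1,\dots,s_{a-1})$ for affine functions with $\varphi_a(0)\ne0$. Every $s$ outside finitely many hyperplanes is attained. By (F2), $\Sigma x$ is dense, so it meets the open set $\Sigma^{-1}x'$ for every $x'\ne0$. This proves transitivity, and [17] gives $\Sigma=G$.

For each $e$, use (4) to choose $h$ with $hN_eh^{-1}=N_e/4$. Take $\sigma,\sigma'\in\tilde\Sigma$ above $h,h^{-1}$. The elements $\tilde u_e(-t)\sigma\tilde u_e(4t)\sigma'$ of $\tilde\Sigma$ lie above $I$ and trace a line parallel to $\mathbf e_e$. Multiplying over $e$ gives $\{I\}\times\mathbb R^k\subseteq\tilde\Sigma$. Hence $\tilde\Sigma=G\times\mathbb R^k$. ∎

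#### 2) Removing errors that would be amplified

For $\eta>0$, the words in Lemma 5 have errors of order $\eta$. These cannot be allowed to grow when we repeat a word many times. The next lemma makes them commute with $G$ up to any prescribed order.

**Lemma 6.** For every $K\ge2$, there is a polynomial change of coordinates $I+O(\eta)$ after which the following holds. For every balanced word $X$ and every $g\in G$, there is an admissible word $H$ with

$$HX=g\zeta+O(\eta^K),$$

where $\zeta=I+O(\eta)$ is a polynomial matrix commuting with $G$. In $H$, the $\tau_a$ are constants and the $p_{ae}$ are polynomials in $\eta$.

*Proof.* Work over $\mathcal R=\mathbb R[\eta]/(\eta^K)$, with real $\tau_a$ and $p_{ae}\in\mathcal R$. By (F1), the balanced words form a connected Lie subgroup $\Gamma$ of $GL_n(\mathcal R)$, and the admissible words have nonempty interior $\Sigma$ in $\Gamma$. By Lemma 5 and (F2), reduction modulo $\eta$ maps $\Sigma$ onto $G$.

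A Levi subalgebra of the Lie algebra of $\Gamma$ is also a Levi subalgebra of $\mathfrak g+\eta\,\mathfrak{gl}_n(\mathcal R)$. By the Levi–Malcev conjugacy theorem [18], it is conjugate to $\mathfrak g$ by a matrix $I+O(\eta)$. After this change of coordinates, $\Gamma$ contains the constant matrices $G$.

Let $U_j$ consist of the elements of $\Gamma$ congruent to $I$ modulo $\eta^j$. Then $\Gamma=G\ltimes U_1$, with $U_1$ connected and unipotent. Taking the coefficient of $\eta^j$ identifies $U_j/U_{j+1}$ with a subspace $\mathfrak l_j\subseteq\mathbb R^{n\times n}$ invariant under conjugation by $G$. Let $Z$ be the centralizer of $G$ in $U_1$, and put $\Gamma_j=GZU_j$. Representations of $G$ are completely reducible, so $Z\cap U_j$ maps onto the fixed subspace $\mathfrak l_j^G$. Since $[U_1,U_j]\subseteq U_{j+1}$, we obtain

$$\Gamma_j/(ZU_{j+1})\cong G\ltimes M_j,\qquad M_j=\mathfrak l_j/\mathfrak l_j^G.$$

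We claim that if $\Sigma\cap\Gamma_j$ maps onto $G$, then it maps onto $G\ltimes M_j$. Its image is an open semigroup whose fiber $\Omega\subseteq M_j$ above $I$ is nonempty. It suffices to show $\Omega=M_j$.

Otherwise, (F3) gives a nonzero functional $\lambda$ that is nonnegative on $\Omega$. Regard $\lambda$ as a functional on $\mathfrak l_j$ vanishing on $\mathfrak l_j^G$. Take $x\in\Omega$, and elements $\sigma,\sigma'$ of the image above $g,g^{-1}$. Then $\sigma(mx)\sigma'=m\,gxg^{-1}+\sigma\sigma'$ lies in $\Omega$ for every positive integer $m$. Therefore

$$\lambda(gxg^{-1})\ge0\qquad(g\in G,\ x\in\Omega). \tag{5}$$

Choose $s\in\Sigma\cap\Gamma_j$ whose reduction does not commute with some $N_e$. Let $\phi(\tau)$ be its transition matrix at $\eta=0$. Adding $t\eta^j\nu(\tau)$ to $v_e$, for a zero-mean step function $\nu$, changes $s$ to an admissible word

$$s\big(I+t\eta^jY+O(\eta^{j+1})\big),\qquad Y=\int\nu\,\phi^{-1}N_e\phi\,d\tau\in\mathfrak g.$$

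The function $\phi^{-1}N_e\phi$ is continuous and nonconstant, so we can arrange $Y\ne0$. Multiply on the left by an element of $\Sigma\cap\Gamma_j$ with the inverse reduction. By (F2), $\Omega$ contains a whole line in direction $Y$. Then (5) gives $\lambda(gYg^{-1})=0$ for all $g$. Since $\mathfrak g$ is simple, these conjugates span $\mathfrak g$. Thus $\mathfrak g\subseteq\mathfrak l_j$ and $\lambda$ vanishes on $\mathfrak g$.

Now let $P\in\mathfrak g$ have rank one and square zero. Then

$$(I+tP)x(I-tP)=x+t[P,x]-t^2PxP,$$

and $PxP\in\mathbb RP$ is killed by $\lambda$. So (5) forces $\lambda([P,x])=0$ for $x\in\Omega$, and by openness for all $x\in\mathfrak l_j$. Such matrices $P$ span $\mathfrak g$. Complete reducibility gives $\mathfrak l_j=\mathfrak l_j^G+[\mathfrak g,\mathfrak l_j]$, so $\lambda=0$. This contradiction proves the claim.

The preimage of $G\times\{0\}$ is $\Gamma_{j+1}$. Hence $\Sigma\cap\Gamma_{j+1}$ again maps onto $G$, and the claim applies inductively for all $j<K$. Choose $s_j\in\Sigma\cap\Gamma_j$ successively so that $s_j\cdots s_1X\in gZU_{j+1}$. As $U_K=\{I\}$, the word $H=s_{K-1}\cdots s_1$ satisfies $HX\in gZ$. Lifting elements of $\mathcal R$ to polynomials of degree below $K$ preserves balance and commutation with $G$. ∎

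#### 3) Small corrections in every direction

**Lemma 7.** There are an admissible word $\Theta$ and $\mu>0$ with the following property. For small $\eta$, every matrix $\Theta X$ with $X\in SL_n(\mathbb R)$ and $\|X-I\|\le\eta^\mu$ is an admissible word of the same duration as $\Theta$, with uniformly bounded controls. The same $\mu$ works after any change of coordinates $I+O(\eta)$.

*Proof.* At $\eta=1$, the words exhaust $SL_n(\mathbb R)$ by Assumption 1(i). Balanced words of duration zero include all products of commutators, so they exhaust it too. By (F1), some word map has a nonzero Jacobian determinant in $n^2-1$ parameter directions that preserve balance and duration. By analyticity on the space of balanced parameters, this determinant is nonzero at an admissible word $\Theta$.

Fix the parameters of $\Theta$, and identify tangent spaces with $\mathfrak{sl}_n$ by left translation. The determinant is analytic in $\eta$ and nonzero at $1$. Its modulus is therefore at least $\eta^{\mu_0}$ for some $\mu_0$ and all small $\eta$. First and second parameter derivatives are uniformly bounded nearby. The inverse function theorem then covers a ball of radius $c\eta^{2\mu_0}$ about $\Theta$, for some $c>0$. Take $\mu=2\mu_0+1$. ∎

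#### 4) Amplification

Let $\mathcal B=\{E_{1j},E_{j1}:2\le j\le n\}$. For $\varepsilon\le1$, the target $e^{\varepsilon\bar A}$ in the new coordinates has determinant one and norm bounded by a fixed power of $1/\eta$. Gaussian elimination with pivoting writes it as a product of boundedly many factors

$$I+sE,\qquad E\in\mathcal B,\quad|s|\le\eta^{-\mu_1}. \tag{6}$$

Here we use that $I+sE_{ij}$ is a commutator of $I+sE_{i1}$ and $I+E_{1j}$ for distinct $i,j>1$. By allowing $s=0$, we may fix the sequence of matrices $E$. The exponent $\mu_1>0$ can be chosen independently of $K$, because the change of coordinates in Lemma 6 tends to $I$.

Put $\mu_2=\mu+\mu_1+1$, and let $m$ be any integer with

$$\eta^{-\mu_2}\le2^m\le\eta^{-2\mu_2}. \tag{7}$$

For each $E\in\mathcal B$, (4) gives $h\in G$ with $hEh^{-1}\in\{E/2,E/4\}$. Let $\gamma$ be twice the largest norm of these matrices $h^{\pm1}$. Now fix $K>2\mu_2(2\log_2\gamma+1)$, so that $m\gamma^{2m}\eta^K=o(2^{-m})$.

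Lemma 6, applied to the empty word and to $\Theta$, gives admissible words $H_\pm,H_0$ with

$$H_\pm=h^{\pm1}\zeta_\pm+O(\eta^K),\qquad H_0\Theta=\zeta_0+O(\eta^K).$$

The matrices $\zeta_\pm,\zeta_0$ commute with $h$, and their powers of order $\pm m$ equal $I+O(m\eta)$. In the two products below, the remainders contribute $O(m\gamma^{2m}\eta^K)$. Thus

$$R_E:=H_-^mH_0\Theta H_+^m=I+o(1),\qquad\|H_+^mEH_+^{-m}\|=O(2^{-m}).$$

For $|s|\le\eta^{-\mu_1}$, Lemma 7 applies to $X=I+sH_+^mEH_+^{-m}$. Consequently

$$H_-^mH_0(\Theta X)H_+^m=R_E(I+sE) \tag{8}$$

is an admissible word. Its controls are uniformly bounded, and its duration is an affine function of $m$ independent of $s$ and $\eta$.

It remains to cancel $R_E$. The matrices $I+sE$ generate $SL_n(\mathbb R)$. By (F1), some fixed product map $(s_a)\mapsto\prod_a(I+s_aE_a)$, with $E_a\in\mathcal B$, is a submersion at some point. Appending inverse factors makes its value there equal to $I$. The map with factors $R_{E_a}(I+s_aE_a)$ converges to it in $C^1$ on compact sets. For small $\eta$, it therefore covers a fixed neighborhood of $I$ using bounded parameters. This neighborhood contains every $R_E^{-1}$. Together with (8), this realizes each factor (6) exactly.

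The target is thus an admissible word with uniformly bounded controls and duration $T_0+T_1m$, for fixed positive constants $T_0,T_1$. Given a small $\varepsilon$, choose

$$m=\Big\lceil\frac{3\mu_2}{2q}\log_2\frac1\varepsilon\Big\rceil,\qquad\delta=\frac{\varepsilon}{T_0+T_1m},\qquad\eta=\delta^{1/q}.$$

Then $\log(1/\eta)\sim q^{-1}\log(1/\varepsilon)$, so (7) holds. In the original time, the control lasts exactly $\varepsilon$, has zero mean, and has amplitude $O(\delta^{-\rho})=O(\theta^\rho)$. Extending it periodically completes the proof. ∎

### D. Proof of Theorem 2

Suppose that $\alpha_\varepsilon\le(c\theta)^\rho$ along a subsequence, with $0<c<(d-\kappa)/\beta$. Put $\delta=1/(c\theta)$. Variation of constants gives

$$\Phi-e^{\varepsilon A}=\int_0^\varepsilon e^{(\varepsilon-t)A}W(t)\Phi(t)\,dt.$$

Only the rows of $W$ indexed by heads are nonzero, and $(e^{(\varepsilon-t)A})_{ui}=O(\varepsilon^d)$ for each head $i$. Lemma 1 gives $\|S\|\|S^{-1}\|\le\delta^{1-\kappa}$. By (2) and Gronwall's inequality,

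$$\int_0^\varepsilon\|W(t)\Phi(t)\|\,dt\le\delta^{1-\kappa}\,\beta c\log(1/\varepsilon)\,\varepsilon^{-\beta c}.$$

The $u$th row of $(\Phi-e^{\varepsilon A})/\varepsilon$ is therefore $O\big(\varepsilon^{d-\kappa-\beta c}\log^\kappa(1/\varepsilon)\big)=o(1)$. Hence $A$ and the functioning network have the same $u$th row, a contradiction. ∎

### E. Proof of Lemma 3

We use a finite-dimensional analogue of Hill's determinant. With $\delta=1/(c\theta)$, put

$$z=\varepsilon y,\qquad Y=\varepsilon S^{-1}(yI-A)S,\qquad\hat W(s)=\varepsilon S^{-1}W(\varepsilon s)S.$$

For $(x_0,g)\in\mathbb C^{2n}$, solve

$$x'=-Y(x-x_0)+\hat Wx+g,\qquad x(0)=x_0,$$

on $[0,1]$. Define three linear maps of $(x_0,g)$ by

$$L_1=x(0)-x(1),\qquad L_2=\int_0^1x\,ds,\qquad L_3=\int_0^1\hat Wx\,ds.$$

Their entries are entire in $z$ and real for real $z$. By (2) and Gronwall's inequality, they are $O(\varepsilon^{-2\beta c})$ on $|z|\le1$.

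Integrating the equation gives $YL_2-L_3=L_1+f$, where $f=Yx_0+g$. The substitution $(x_0,g)\mapsto(x_0,f)$ has determinant one. When $f=0$, we have $L_1=(I-e^{-z}S^{-1}\Phi S)x_0$. Hence, by the Cauchy–Binet formula,

$$\det(I-e^{-z}\Phi)=\det\begin{bmatrix}L_1\\YL_2-L_3\end{bmatrix}=\sum_{|\mathcal I|=|\mathcal J|}P_{\mathcal{IJ}}(z)\det Y_{\mathcal I^c\mathcal J^c}.$$

Up to sign, $P_{\mathcal{IJ}}$ is the determinant formed by all rows of $L_1$, the rows of $L_2$ outside $\mathcal J$, and the rows of $L_3$ in $\mathcal I$.

If $i$ is not a head of a driver, row $i$ of $L_3$ is zero. If $j$ is not a tail of a driver, the data $(\mathbf e_j,0)$ give the constant solution $\mathbf e_j$, so the corresponding column of $(L_1;L_2;L_3)$ is $(0;\mathbf e_j;0)$. Thus $P_{\mathcal{IJ}}=0$ unless $\mathcal I$ consists of heads and $\mathcal J$ of tails. Writing $\pi(\mathcal I)=\sum_{i\in\mathcal I}\pi_i$ and undoing the scaling gives

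$$F_\varepsilon(y)=\sum_{\mathcal I,\mathcal J}\varepsilon^{-|\mathcal I|}\delta^{\pi(\mathcal I)-\pi(\mathcal J)}\,e^{nz}P_{\mathcal{IJ}}(z)\,\Delta_{\mathcal{IJ}}(y).$$

By Lemma 1, the factor $\varepsilon^{-|\mathcal I|}\delta^{\pi(\mathcal I)-\pi(\mathcal J)}$ is $O(\varepsilon^{-\kappa|\mathcal I|})$ up to a power of $\log(1/\varepsilon)$. Also, $e^{nz}P_{\mathcal{IJ}}=O(\varepsilon^{-4n\beta c})$ on $|z|\le1$. Truncate its Taylor series at degree $\lfloor\kappa|\mathcal I|\rfloor$. The resulting sum belongs to $\mathcal L(A)$. For bounded $y$, Cauchy's estimate bounds each error by a power of $\log(1/\varepsilon)$ times

$$O\big(\varepsilon^{\lfloor\kappa|\mathcal I|\rfloor+1-\kappa|\mathcal I|-4n\beta c}\big).$$

All these exponents are positive when $c$ is small enough. ∎

### F. Proof of Theorem 3

We construct networks in which one strongly damped node must compensate for all the others. Fix a head $u$ of a driver. For a weighting $B$, put $B_M=B-ME_{uu}$.

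Every minor of $yI-B_M$ is affine in $M$. Hence all the spaces $\mathcal L(B_M)$ lie in the span of a list of $n_0$ polynomials in $y$ whose coefficients are polynomials in $B$ alone. For $k\ge2$, this holds because there are at most $\binom{2k}{k}$ pairs $(\mathcal I,\mathcal J)$. For $k=1$, the full determinant contributes two polynomials. The other minor omits row $u$ and contributes $\rho+1$.

The coefficients of $1,y,\dots,y^{n_0}$ in this list form an $n_0\times(n_0+1)$ matrix. Over the field of rational functions in $B$, it has a nonzero kernel vector. Clearing denominators gives polynomials $\lambda_0(B),\dots,\lambda_{n_0}(B)$, not all zero, with

$$\sum_{i=0}^{n_0}\lambda_i(B)\,[y^i]f=0\qquad\big(f\in\mathcal L(B_M),\ M\in\mathbb R\big), \tag{9}$$

where $[y^i]f$ is the coefficient of $y^i$. Let $j$ be the least index with $\lambda_j\not\equiv0$. Consider the weightings $A=B_M+\sigma I$ with

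$$\sigma>3n,\qquad\sum_{i>j}|\lambda_i(B)|\Big(\frac{3n}{\sigma}\Big)^{i-j}<\frac{|\lambda_j(B)|}{2},\qquad M>\operatorname{tr}B+n\sigma.$$

They form a nonempty open set and have negative trace. By Lemma 2, a nonempty open subset satisfies Assumption 1. Corollary 1 gives the upper bound there.

For the lower bound, let $c$ be the constant of Lemma 3 for $B_M$. Suppose $A$ is stabilized by a sequence of vibrations with periods $\varepsilon\to0$ and mean amplitudes at most $(c\theta)^\rho$. Apply the same vibrations to $B_M$. The eigenvalues $\nu$ of the resulting $\Phi$ satisfy $|\nu|<e^{-\sigma\varepsilon}$. Write

$$F_\varepsilon(y)=\prod_\nu\frac{e^{\varepsilon y}-\nu}{\varepsilon}=\sum_{i\ge0}a_iy^i.$$

For real $\nu$, the Taylor coefficients of $e^{\varepsilon y}-\nu$ are $1-\nu$ and $\varepsilon^i/i!$ for $i\ge1$. For a conjugate pair, those of $(e^{\varepsilon y}-\nu)(e^{\varepsilon y}-\bar\nu)$ are $|1-\nu|^2$ and $\varepsilon^i(2^i-2\operatorname{Re}\nu)/i!$ for $i\ge1$. In both cases they are positive. For small $\varepsilon$, the ratio of each to its predecessor is at most

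$$\frac{2\varepsilon}{1-e^{-\sigma\varepsilon}}\le\frac3\sigma.$$

By the convolution formula, such ratio bounds add when power series are multiplied. Thus $0<a_{i+1}\le(3n/\sigma)a_i$ for all $i$.

After division by $\varepsilon$ or $\varepsilon^2$, each real factor has $y$-coefficient $1$, and each paired factor has $y^2$-coefficient at least $1$. So $a_n\ge1$. Since $j\le n_0\le n$, also $a_j\ge1$. It follows that

$$\Big|\sum_{i=j}^{n_0}\lambda_i(B)a_i\Big|\ge\frac{|\lambda_j(B)|}{2}>0.$$

By Lemma 3, Cauchy's estimate, and (9), the left side tends to zero. This contradiction shows that $\alpha^*(\varepsilon)\ge(c\theta)^\rho$ for all small $\varepsilon$. ∎

### G. Proof of Remark 1

The ring has total cost zero, so $\pi_i=\pi_j+\operatorname{cost}(j,i)$ on every edge. The limit system in Appendix C therefore consists of a weighted shift along the undriven edges and the driver that closes the ring. These matrices act irreducibly on $\mathbb R^n$. Since $n$ is odd, $G=SL_n(\mathbb R)$.

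The first paragraph of the proof of Lemma 7 now applies at $\eta=0$. It gives an admissible word at which the word map is a submersion in directions preserving balance and duration. Append its inverse using Lemma 5. By the implicit function theorem, $I$ is then an admissible word of fixed duration $T_0$, with bounded controls, for all small $\eta$. Taking $\delta=\varepsilon/T_0$ gives $\Phi=e^{\varepsilon\operatorname{tr}A/n}I$ with amplitude $O(\varepsilon^{-\rho})$. ∎
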